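# Aggregate Suppression Against Sampling Adversaries Beyond the Square-Root Query Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A top-k search interface lets outsiders estimate COUNT and SUM aggregates over the corpus behind it. Zhang, Zhang and Das proposed to prevent this by hiding documents at run time. Their main theorem states a guarantee for √B queries, where B = n/(k·d_max), n is the corpus size, and d_max bounds the number of pool queries that return one document.

We raise this budget to Ω(B^L/k) for every fixed L ≥ 1, with an arbitrarily small constant winning probability for the adversary. The result holds when the corpus is a large random sample of an arbitrary collection, and the adversary issues random pool queries and follow-ups to them. Our defense returns a wanted document with certainty after L+1 consecutive queries that isolate it. For defenses with this property the budget is optimal up to a constant factor, when d_max > L, n is large relative to k and d_max, and the adversary may control many users. For corpora drawn from a topic mixture, we also obtain a guarantee against all adaptive adversaries.

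**Categories and Subject Descriptors:** H.2.7 [Database Administration]

**General Terms:** Algorithms, Security, Theory

## 1. INTRODUCTION

**Aggregate Suppression:** An enterprise that makes its documents searchable may not wish to reveal how many it has, or how many mention a given subject. Sampling attacks recover such numbers through the ordinary search box [2, 3]. Zhang, Zhang and Das [1] posed the problem of stopping these attacks by omitting documents from answers. Their Theorem 4.1 states that their algorithm AS-SIMPLE holds a sampling-based adversary to a winning probability of 50% for √B queries, where

$$B=\frac{n}{k\,d_{\max}}.$$

We know of no later improvement. The theorem is published without proof, so we use it only as a benchmark.

**Technical Challenge:** Shrinking the corpus to a public size N hides n perfectly. This solution is rejected in [1] because a discarded document can never be found, however the user rephrases the query. But a second chance for users is also a second chance for the adversary, whose random queries begin to hit the same documents at the birthday bound.

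**Outline of Technical Results:** A user who wants a particular document hits it repeatedly within a short time. A sampler does so rarely, except when it is investigating something it has already seen.

Our algorithm AS-RETRY exploits this difference. It answers from a random core of N documents. Any other document is released once L+1 queries, among w consecutive queries of one user, would have returned it. Queries related to that user's earlier queries or answers do not count. Up to constant factors, the resulting budgets include the following.

| Defense | Query budget |
|---|---|
| AS-SIMPLE, as stated in [1] | √(n/(k·d_max)) |
| AS-RETRY, L = 2, w = ∞ | (n/d_max)^{2/3}/k |
| AS-RETRY, L = 1, w = 2 | n/(k²·d_max) |
| AS-RETRY, L = 2, w = 3 | n²/(k³·d_max²) |

AS-RETRY has expected recall at least N/n. On some workloads of overflowing queries, [1, Theorem 4.2] states a higher recall, which we do not match. That gain comes from returning documents with certainty on their first appearance, and Proposition 6.1 shows that doing so leaks the corpus size.

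**Summary of Contributions:**

- For large randomly sampled corpora and sampling adversaries, we prove the budgets above (Theorem 4.2). Against a single user, L = 2 and w = 3 give an unlimited budget once n is a large multiple of k²·d_max².
- For fixed L < d_max, large n and adversaries with many users, we prove that the dependence on n, k, d_max and w is optimal in the worst case, among all document-hiding defenses with the same retrieval guarantee (Theorem 6.2).
- For large corpora drawn from a topic mixture, a variant called AS-RARE resists arbitrary adversaries, including those that read document contents, and answers sufficiently specific queries exactly (Theorem 5.1). Defense against content-reading adversaries was left open in [1, Section 5.3].

Sections 2 and 3 give the model. Sections 4 and 5 develop the two algorithms, and Section 6 proves the lower bounds. Related work and conclusions follow in Sections 7 and 8.

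## 2. PRELIMINARIES

### 2.1 System Model

A query contains one or more keywords. It determines which documents match it and ranks them in a fixed order. For a document set D, let Res_D(q) consist of the k best matches in D, or all matches if there are fewer. The query *overflows* if there are more than k matches. The corpus is C, and Res_C(q) is the *true answer*.

A *session* is the query sequence of one user, such as an account or IP address. The engine already distinguishes users in order to enforce query limits. A *defense* is any randomized, stateful procedure that answers each query with at most k matching documents of C.

### 2.2 Aggregate Estimation Attacks

A sampling attack uses a query pool Ω. As in [1], each corpus document belongs to the true answers of at least one and at most d_max pool queries. Hence |Ω| ≥ n/k, and a uniform pool query has a given document in its true answer with probability at most

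$$\alpha:=d_{\max}/|\Omega|\le 1/B.$$

UNBIASED-EST [2] draws a uniform pool query. For each document returned, it then issues queries matching that document to estimate the reciprocal of its degree. STRATIFIED-EST [3] draws its queries from strata of the pool.

## 3. PROBLEM DEFINITION

### 3.1 Objective of Aggregate Suppression

Fix γ > 1. Following [1], we aim to hide n within a public *segment* of integers [N, γN), where N and γN are integers.

The privacy game of [1] refers to the adversary's confidence without specifying a probability space. We adopt the one suggested by its running example, in which one corpus is a random sample of another. In the **sample model**, n is uniform on the segment, and C is a uniform n-subset of an arbitrary finite collection U with |U| ≥ γN. The conditions of Section 2.2 are assumed for every corpus that can occur. Thus α ≤ 1/B whichever size in the segment is used to define B. The adversary may know U, the ranking and the defense algorithm.

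An aggregate is Q_A = Σ_{x∈C} f(x). This covers COUNT and SUM, with or without selection conditions. Let a > 0 and σ² be the mean and variance of f on a random document.

**DEFINITION 1.** An adversary's *view* consists of its random choices and all answers it receives. It *wins* if, given its view, some interval of length ε contains Q_A with posterior probability greater than δ. A defense achieves an ⟨ε, δ, c, p⟩-guarantee against a class of adversaries if each one that issues at most c queries wins with probability at most p, conditionally on every n in the segment.

Let V_n be the view conditional on size n. The *leakage* to an adversary is

$$\Delta=\max_n d_{\rm TV}(V_n,V_N).$$

Fix δ, η, p ∈ (0,1), and put

$$\varepsilon=(1-\eta)\,\delta\,(\gamma-1)Na,\qquad \zeta=\eta\delta p/10. \tag{1}$$

Our guarantees require

$$N\ge\max\left\{\frac{4}{\eta\delta(\gamma-1)},\ \frac{256\,\gamma\sigma^2}{\eta^3\delta^3p(\gamma-1)^2a^2}\right\}. \tag{2}$$

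For COUNT(*), we have σ = 0 and the second term vanishes.

**LEMMA 3.1.** *Suppose n is uniform on the segment, the documents are sampled uniformly without replacement or are i.i.d., and (2) holds. An adversary with leakage Δ ≤ ζ wins with probability at most p at every size n.*

*Proof.* Let H = (γ−1)N and g = ηδHa/8. Given n, the aggregate has mean na and variance at most nσ². By Chebyshev's inequality and (2),

$$\xi:=\Pr[|Q_A-na|>g]\le\gamma N\sigma^2/g^2\le\eta\delta p/4.$$

For any interval I of length ε, the fraction of sizes n for which na is within g of I is at most

$$\frac{(\varepsilon+2g)/a+1}{H}\le\delta(1-\eta/2).$$

Let W be the set of winning views, and choose a winning interval I(v) for each v ∈ W. Let V be the actual view, and let V* be a copy of V_N independent of n. The pairs (n, V) and (n, V*) are within distance Δ. Writing ω = Pr[V* ∈ W], we obtain

$$\begin{aligned}\delta(\omega-\Delta)&\le\Pr[V\in W,\ Q_A\in I(V)]\\&\le\xi+\Pr[V\in W,\ na\text{ is within }g\text{ of }I(V)]\\&\le\xi+\Delta+\omega\,\delta(1-\eta/2).\end{aligned}$$

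Hence ω ≤ (2ξ+4Δ)/(ηδ). At any size n, the winning probability is at most ω + Δ ≤ (2ξ+5Δ)/(ηδ) ≤ p. ∎

The width in (1) is optimal for COUNT(*) up to the factor 1−η. An interval of length δH can contain more than δH sizes, so at that width the adversary wins without querying. The width stated in [1] has γ in place of γ−1. It is obtained here by using a segment [N, γ′N) with γ′ > γ+1 and a small enough η.

### 3.2 Objective of Utility Preservation

As in [1], *recall* is the fraction of the true answer that is returned, and *precision* is the fraction of the returned answer that is true. Both are averaged over a workload, with 0/0 read as 1.

These measures do not express the objection to shrinking the corpus, which is that trying again does not help. We formalize that requirement as follows. Let L ≥ 1 and L+1 ≤ w ≤ ∞.

**DEFINITION 2.** A query *isolates* x if x is in its true answer, and it shares with the earlier queries of its session neither a keyword nor a matching corpus document other than x. An *(L,w)-search* for x is a session in which some w consecutive positions contain L+1 queries that isolate x.

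A defense has *success rate* at least ρ at size n if, for every corpus of that size and every fixed schedule of queries, each (L,w)-search for a document returns that document with probability at least ρ.

For example, L+1 consecutive keyword-disjoint queries that match only x form such a search. A document with an exact duplicate has none. Shrinking the corpus at random has success rate N/n for all L and w.

### 3.3 Taxonomy of Adversaries

A query is a *follow-up* if it shares a keyword with an earlier query of its session, or matches a document returned earlier in that session. Otherwise it is *fresh*.

A **sampling adversary** may control any number of sessions. At each step it chooses a session. It then either issues a follow-up of its choice there, or issues a new independent uniform draw from Ω. It may use everything it sees.

This class contains SIMPLE-ADV of [1], which is a single user whose degree probes are follow-ups and whose estimate uses only answer sizes, measures and degrees. Draws from strata that each hold at least a fraction φ of the pool are handled by replacing α with α/φ in Lemma 4.1.

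An **arbitrary adversary** is restricted only by its number of queries. This class contains ARBI-ADV of [1].

### 3.4 Problem Statement

We seek the largest budget c for which a defense can achieve an ⟨ε, δ, c, p⟩-guarantee together with success rate 1 and expected recall at least N/n.

## 4. AS-RETRY

### 4.1 Basic Ideas of AS-RETRY

**Why Matching Average Degrees Is Not Enough:** AS-SIMPLE equalizes expected degrees across a segment, but the degree distributions can still differ. Let γ = 2, k ≥ 2, and let N be a power of two. Let U consist of N pairs of documents, each pair having its own keyword.

At n = N, a random keyword matches nothing with probability tending to 1/4. At n = 2N−1, all keywords but one match two documents. When such a keyword is first issued, line 14 of AS-SIMPLE removes at most one of the two, however its count is rounded. Looking for an empty answer among c random queries therefore gives leakage at least 1 − (3/4)^c − o(1), for fixed c as N → ∞.

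**Main Idea:** We make the entire view coincide, with high probability, with that of an engine holding only N documents. The two can differ only if L+1 fresh queries close together hit one document. Ignoring follow-ups matters here. Otherwise the degree probes for a returned document would release its hidden near-duplicates.

### 4.2 Algorithm AS-RETRY

**Algorithm 1** AS-RETRY

1. Choose a uniform N-subset K of C, the *core*. All sessions use the same core.
2. Wait for a query q, and set R ← ∅.
3. If q is fresh, let R consist of those x ∈ Res_C(q)∖K that belong to the true answers of at least L fresh queries among the preceding w−1 queries of the session. These documents are *released* for this answer only.
4. Return Res_{K∪R}(q). Report an overflow if and only if more than k documents of K match q.
5. Record the query, its true answer and the returned answer in the session. Go to 2.

The algorithm does not need to know Ω, d_max or the aggregate. Other users' traffic has no effect on a session's answers.

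### 4.3 Case Study Against UNBIASED-EST

Take L = 1 and w = 2. Degree probes never count toward a release, so a release requires two consecutive random queries with a common document in their true answers. The first query offers at most k candidates, and the second hits each with probability at most 1/B. Except with probability ck/B, the attack therefore runs exactly as it would over K, where it estimates N.

### 4.4 Performance Analysis

**Privacy Guarantees:** Call the undefended engine over K the *core engine*. The following lemma makes no assumption on how the corpus was generated.

**LEMMA 4.1.** *Fix any corpus C and pool satisfying Section 2.2, and any core K. Consider a sampling adversary with at most c queries and at most s sessions. Its views against AS-RETRY and against the core engine are within total variation distance*

$$\min\{c,\,s|\Omega|\}\cdot k\binom{\min\{w,c\}-1}{L}\alpha^L.$$

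*Proof.* Run both interactions with the same random choices. Their queries agree up to and including the first one that causes a release. It therefore suffices to bound the probability of the following event in the run against the core engine: some session has L+1 fresh queries within w consecutive positions whose true answers share a document.

Condition on this run through its t-th query q_t, and suppose q_t is fresh. Fix x ∈ Res_C(q_t) and offsets 1 ≤ j₁ < … < j_L < min{w,c}. Consider the queries at these offsets after q_t in the same session.

The adversary chooses the session before drawing a query, so whether the next query occupies one of these positions is determined before the draw. If it is a chosen follow-up, it is not fresh. If it is a uniform draw, its true answer contains x with conditional probability at most α. By successive conditioning, the probability that all L queries exist, are fresh and have x in their true answers is at most α^L.

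There are at most k choices of x, and the binomial coefficient counts the offsets. Summing over t multiplies this bound by the expected number of fresh queries. That number is at most c. It is also at most s|Ω|, because the fresh queries of a session are distinct members of Ω. ∎

Define

$$c^*=\max\left\{\frac1k\left(\frac Bw\right)^{L},\ \left(\frac{B^L}{k}\right)^{1/(L+1)}\right\}.$$

**THEOREM 4.2.** *In the sample model, let the aggregate satisfy (2), and let ε and ζ be as in (1). AS-RETRY achieves an ⟨ε, δ, c, p⟩-guarantee against sampling adversaries in each of these cases:*

*(a) w = L+1 and c ≤ ζB^L/k;*

*(b) w is arbitrary and c ≤ ζc\*;*

*(c) c is arbitrary, L = 2, w = 3, the adversary has one session, and n ≥ k²d_max²/ζ.*

*Proof.* At every size, K is a uniform N-subset of U. At size N we have K = C, so AS-RETRY is the core engine. The view against the core engine thus has the law of V_N at every size. Averaging Lemma 4.1 over C and K bounds the leakage.

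In case (a), the bound is at most ck/B^L ≤ ζ.

In case (b), it is at most both ck(w/B)^L and kc^{L+1}/B^L. One of these is at most ζ.

In case (c), it is at most |Ω|kα² = k·d_max·α ≤ k²d_max²/n ≤ ζ.

Lemma 3.1 completes the proof. ∎

**Utility for Bona Fide Search Users:**

**THEOREM 4.3.** *AS-RETRY has success rate 1 at every size. For any corpus and any workload chosen independently of the core, in which a fraction ρ_O of the queries overflow,*

$$\mathbb E[\text{recall}]\ge\frac Nn>\frac1\gamma,\qquad \mathbb E[\text{precision}]\ge1-\Bigl(1-\frac Nn\Bigr)\rho_O.$$

*Proof.* If x ∈ Res_C(q) and x ∈ D ⊆ C, then x ∈ Res_D(q). So a member of the true answer is returned whenever it is in the core or is released.

Consider an (L,w)-search for x, and suppose x has not been returned before the last of its L+1 isolating queries. Then x ∉ K. Every document returned so far differs from x and matches the query that returned it, so all L+1 isolating queries are fresh. The last one therefore releases x.

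Each document is in the core with probability N/n, which gives the recall bound. A query that does not overflow has precision 1. An overflowing query has a true answer of size k, so its precision is at least its recall. ∎

## 5. AS-RARE

We now allow arbitrary adversaries, and improve recall on specific queries at the same time.

### 5.1 An Attack Against AS-RETRY

An arbitrary adversary that knows U can search for chosen members of U and count how many it finds. If enough members can be isolated, this defeats any defense with success rate 1. The same obstacle is noted in [1]. Some uncertainty about document contents is therefore needed.

In the **mixture model**, n is uniform on the segment and the documents are i.i.d. from a distribution P, which the adversary may know. We assume the following.

- Each document has a class z, such as its topic. Every class has probability at least 1/T, and the defender knows T.
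- For each keyword v, the document has a feature X_v that determines whether v occurs. Given z, these features are independent.
- A query is a set of keywords and matches the documents that contain them all. The permitted queries form a finite set 𝒬, which includes all single keywords.
- A document's score for q depends only on z and (X_v)_{v∈q}. Among matching documents its distribution has no atoms. Random tie-breakers may be included in the features.

Keyword frequencies are arbitrary, and keywords may be correlated through the class. A query-independent quality score is covered only if it is a function of the class.

Suppose events E₁, …, E_j depend on z and on pairwise disjoint sets of features. Since P(E_i | z) ≤ T·P(E_i), conditioning on z gives

$$P(E_1\cap\dots\cap E_j)\le T^{\,j-1}\prod_{i=1}^jP(E_i). \tag{3}$$

### 5.2 Basic Idea of AS-RARE

By (3), keyword counts in the core can certify that a query is very unlikely to match an unseen document by chance. Such a query can safely be answered in full. Put

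$$\ell=\log_2\frac{4|\mathcal Q|}{\zeta},\qquad \kappa=2(k+\ell),\qquad \theta=\frac\kappa N\left(\frac{T\kappa}{N}\right)^{L}.$$

Let df(v) be the number of core documents containing v, and let b_v = 2(df(v)+ℓ)/N. Call q *rare* if some nonempty S ⊆ q satisfies

$$T^{|S|-1}\prod_{v\in S}b_v\le\theta.$$

### 5.3 Algorithm AS-RARE

**Algorithm 2** AS-RARE

1. Run AS-RETRY with w = L+1.
2. Whenever q is rare, return and record Res_C(q) in place of the answer of AS-RETRY.

**THEOREM 5.1.** *In the mixture model, let the aggregate satisfy (2), and let ε and ζ be as in (1). AS-RARE achieves an ⟨ε, δ, c, p⟩-guarantee against arbitrary adversaries for*

$$c\le\frac{\zeta}{4(\gamma-1)\kappa}\left(\frac{N}{T\kappa}\right)^{L}.$$

*It satisfies the conclusions of Theorem 4.3. It also returns the true answer to every query that contains L+1 keywords, each occurring in at most k corpus documents.*

*Proof.* The proof of Theorem 4.3 is unaffected when some answers are replaced by true answers. A keyword that occurs in at most k documents has b_v ≤ κ/N, so L+1 such keywords make a query rare. This proves the utility claims.

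For privacy, we define a set E_q for each query. If q matches with probability at most κ/N, let E_q be the set of all its matches. Otherwise let E_q consist of the matches above a score threshold, chosen so that P(E_q) = κ/N. Let O_v be the set of documents containing v.

For any fixed set E, the count Y = |K∩E| is binomial with mean μ = N·P(E). By Markov's inequality,

$$\Pr[Y\le\mu/2-\ell]\le2^{\mu/2-\ell}\,\mathbb E[2^{-Y}]\le2^{\mu/2-\ell}e^{-\mu/2}\le2^{-\ell}.$$

There are at most 2|𝒬| sets E_q and O_v. Except with probability ζ/2, all of them therefore satisfy N·P(E) < 2(|K∩E|+ℓ). Fix a core with this property. Two facts follow.

First, P(O_v) ≤ b_v for every v. By (3), every rare query matches with probability at most θ.

Second, Res_C(q) ⊆ E_q for every q. This is immediate if E_q contains all matches. Otherwise E_q contains more than k core documents, and they outrank every match outside E_q.

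Now fix the adversary's random choices and run it against the core engine. Its queries are then fixed, while the n−N documents outside the core remain i.i.d. from P. The real interaction agrees with this one unless one of those documents

- matches a rare query of this run, or
- lies in E_q for each of L+1 consecutive, pairwise keyword-disjoint queries of one session.

There are at most c events of each type. For each document, each event has probability at most θ, by the first fact and by (3) respectively. The view against the core engine has the law of V_N, so

$$\Delta\le\zeta/2+2c(\gamma-1)N\theta\le\zeta.$$

Lemma 3.1 completes the proof. ∎

If a fraction φ of a workload chosen independently of the core has the form in the theorem, the expected recall is at least φ + (1−φ)N/n.

## 6. LOWER BOUNDS

We return to the sample model and consider all defenses. The bounds concern the first attempt at a document and the query budget, in that order.

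### 6.1 The First Attempt

**PROPOSITION 6.1.** *Let |U| = γN, and let each pool query match some document of U. Suppose that, on every corpus of size n, a defense returns each member of the true answer to a first pool query with probability at least ρ. Then its leakage to some one-query sampling adversary is at least (ρ − N/n)/γ.*

*Proof.* Draw q from the pool, and test whether its best match x in U is returned. If x ∈ C, then x is in the true answer. The test therefore succeeds with probability at least ρn/(γN) at size n. At size N it succeeds with probability at most Pr[x ∈ C] = 1/γ. Subtract, and use n ≥ N. ∎

Thus the first-attempt probability N/n of AS-RETRY is optimal up to an additive γΔ.

### 6.2 The Query Budget

**THEOREM 6.2.** *Fix L ≥ 1, γ > 1, and β, ε₀, δ, p ∈ (0,1). There is a constant A with the following property. For all k ≥ 1, d ≥ L+1, w ≥ L+1 and N ≥ Ak^{L+1}d², there are a collection of γN documents and a pool with d_max = d on which every defense satisfies both statements below. In each, the adversary issues at most Ac\* uniform pool queries and may use many sessions.*

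*(a) If the success rate at some size n is at least N/n + β, the leakage is at least β²/(8γ).*

*(b) If the success rate is 1 at every size, the defense does not achieve an ⟨ε₀N, δ, Ac\*, p⟩-guarantee for COUNT(\*).*

*Proof.* Write r = L+1, u = γN and m = ⌊u/(kd)⌋. For large A we have m ≥ kd, and B ≥ Ak^L. Implicit constants below depend only on L and γ.

**The collection.** Take km *linked* documents (i,b), with 0 ≤ i < k and b ∈ ℤ_m. Document (i,b) contains the d keywords (j, b+ij mod m), for 0 ≤ j < d. Each such keyword matches exactly k documents.

Two distinct keywords have at most one document in common. If their first coordinates agree, they have none. If these are j ≠ j′, two common documents (i,b) and (i′,b′) give (i−i′)(j−j′) ≡ 0 mod m. The product has absolute value less than kd ≤ m, so i = i′ and then b = b′.

Divide the other u−km documents into ⌈(u−km)/k⌉ nonempty groups of size at most k, each with a single keyword of its own. Let Ω consist of all keywords. No query overflows, so Section 2.2 holds for every corpus. The pool size M satisfies u/k ≤ M ≤ 2u/k, and dm ≥ u/(2k). Hence 1/4 ≤ dm/M ≤ 1 and d/M = Θ(1/B).

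**The experiment.** A *witness* is a pair (x,I), where I is a set of r positions in one session that hold distinct queries matching x. The document x is necessarily linked. In a session of h ≥ r uniform queries, the expected number of witnesses is

$$\lambda(h)=\binom hr\,km\,\frac{d(d-1)\cdots(d-L)}{M^r}=\Theta\!\left(\frac{h^rk}{B^L}\right).$$

Fix ν ∈ (0,1/2]. For large A we have λ(r) ≤ ν. Let h be the largest integer in [r,w] with λ(h) ≤ ν. Then h = O((B^L/k)^{1/r}).

The experiment runs s = ⌊ν/λ(h)⌋ sessions of h uniform queries each. Its expected number of witnesses is λ = sλ(h), which lies in [ν/2, ν].

If h = w, the number of queries is sh = O(B^L/(kw^L)). Otherwise ν < λ(h+1) ≤ (r+1)λ(h), so s ≤ r+1 and sh = O(h). In both cases the experiment uses O(c\*) queries.

**Clean witnesses.** Call (x,I) *clean* if no query of its session outside I shares a matching document of U with a query in I. If (x,I) is clean and x ∈ C, the session is an (L,w)-search for x.

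The queries in I match at most rk documents, each of which has d keywords. A witness therefore fails to be clean with conditional probability at most

$$hrkd/M=O\bigl((k^L/B)^{1/r}\bigr),$$

which is at most ν/2 for large A.

Distinct clean witnesses (x,I) and (x′,I′) occupy disjoint positions. Indeed, I = I′ forces x = x′. If I and I′ overlap but differ, a query in I′∖I shares x′ with a query in I, so (x,I) is not clean.

Witness events on disjoint positions are independent. Bonferroni's inequality now gives

$$\Pr[\text{some witness is clean}]\ge\lambda(1-\nu/2)-\lambda^2/2\ge\lambda(1-\nu). \tag{4}$$

**Part (a).** Take ν = β/2. The adversary tests whether some returned document matches r distinct queries of its session.

The queries are independent of C. At size N, the test can succeed only if the document of some witness is in C, which has probability at most λN/u.

At size n, fix a query sequence with a clean witness (x,I). Then x ∈ C with probability n/u, and in that case the session returns x with probability at least ρ = N/n + β. By (4),

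$$\Delta\ge\frac\lambda u\bigl((1-\nu)\rho n-N\bigr)\ge\frac{\lambda n}{u}(\beta-\nu)\ge\frac{\beta^2}{8\gamma}.$$

**Part (b).** Take ν = 1/2, and repeat the experiment J times in separate sessions. By (4), each repetition has a clean witness with probability at least 1/8. By Chebyshev's inequality, at least J/16 repetitions have one, except with probability O(1/J).

Condition on which repetitions these are. In each, the adversary uses its knowledge of U to select the document of the earliest clean witness. The selected documents are independent of one another and of C. Adding 1 to the second coordinate of every linked document and linked keyword preserves the experiment. Two selected documents therefore coincide with probability at most 1/m.

Because the success rate is 1, a selected document is returned exactly when it is in C. Membership indicators of distinct documents have nonpositive covariance. Given n, the fraction of selected documents that are returned thus has mean n/u and variance at most 16/J + 1/m.

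Multiply this fraction by u to estimate n. By Chebyshev's inequality, the error exceeds ε₀N/2 with probability at most

$$\xi=O(1/J)+\frac{4\gamma^2}{\varepsilon_0^2}\left(\frac{16}J+\frac1m\right).$$

Choose J, and then A, so that ξ < (1−δ)(1−p) and all repetitions fit within Ac\* queries.

Consider the interval of length ε₀N centered on the estimate. The posterior probability that it misses n has expectation at most ξ. By Markov's inequality, that probability is below 1−δ with probability greater than p. This holds on average over n, so the adversary wins with probability greater than p at some size. ∎

Part (b) matches Theorem 4.2(b). Part (a) shows that at this budget even a constant gain in success rate over shrinking the corpus causes constant leakage. For L = 1 and w = ∞ we have c\* = √(B/k). A square-root limit is therefore unavoidable in the worst case if a second attempt must help no matter how late it comes.

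## 7. RELATED WORK

**Aggregate Estimation and Suppression:** The closest work is [1], from which we take the privacy game, the segments, the pool conditions and the measures of recall and precision. Our core is the shrunken corpus that [1] considers and rejects. Its algorithm AS-ARBI is the precedent for treating queries related to earlier answers separately. The attacks are due to Bar-Yossef and Gurevich [2] and to Zhang, Zhang and Das [3]. Defenses for structured databases insert dummy tuples [4] or generalize values [5], neither of which is allowed here.

**Restricted Retrieval:** The principle that a record should be available to someone who can specify it precisely, but not to a harvester, appears in the group privacy of Narayanan and Shmatikov [6]. Their guarantee is computational and concerns a released, obfuscated database. Ours is statistical and concerns the aggregates behind an interactive engine.

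**Dataset-Level Privacy:** Quantization mechanisms [7] and their recent extension to text [8] protect global properties by altering the data that is released.

**Proof Techniques:** Proving privacy by simulation follows work such as simulatable auditing [9]. Our coupling is the standard identical-until-bad argument [10]. The exponent L/(L+1) at w = ∞ is the birthday exponent for (L+1)-fold collisions [11].

## 8. CONCLUSIONS

Counting only fresh queries that occur close together raises the suppression budget from √B to order B^L/k, for large randomly sampled corpora and sampling adversaries. Every search of L+1 consecutive isolating queries still succeeds. Under the conditions of Theorem 6.2, no document-hiding defense with this property does better by more than a constant factor. For topic mixtures, the approach also handles arbitrary adversaries.

We have not measured how often real users' reformulations satisfy Definition 2. It also remains open which document distributions beyond topic mixtures admit a defense with success rate 1 against arbitrary adversaries.
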